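# The exchange rate between labeled and unlabeled data in large-margin classification with Gaussian feature noise

Claude

*Autonomous unpublished manuscript*

**Abstract**
Semi-supervised support vector machines with asymmetric losses are designed for problems with few labels and noisy features. We determine what any method can achieve on such problems when the clean data are linearly separable with margin $\gamma$. The learner sees $n$ points, all corrupted by Gaussian noise of variance $\sigma^2$, and only $l$ of them are labeled. We find the logarithm of the minimax error on clean data up to absolute constants, simultaneously for all small $\gamma$, all $\sigma$ and $n$, and all $l$ above a polynomial threshold. For fixed $\sigma$, a small constant error becomes attainable when $\log l\cdot\log n$ reaches the order $\gamma^{-1}\log^2(1/\gamma)$, and not before. Noisy unlabeled data thus reduce the number of labels continuously from exponential to polynomial. The optimal exponent is attained by one pass of stochastic gradient descent on an asymmetric polynomial loss whose even and odd parts have different degrees. For fixed noise level and dimension, we also obtain the exact leading constant over a wide range of sample sizes.

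**Keywords** Semi-supervised learning · Large margin · Feature noise · Minimax error · Müntz polynomials

**Mathematics Subject Classification** 62H30 · 62C20 · 41A17

## 1 Introduction

The support vector machine (SVM) rests on the fact that a classifier with a large margin can be learned from few examples (Vapnik 1995). If the data lie in the unit ball and are separable with margin $\gamma$, then $l$ labeled examples suffice for an expected error $O(1/(\gamma^2l))$. Two properties of real data limit this guarantee.

The first is that features are measured with noise. Huang et al. (2014a, b) introduced the pinball loss and the asymmetric squared loss into SVM to reduce its influence. Learning from noisy features has also been studied through unbiased gradient estimates (Cesa-Bianchi et al. 2011) and through deconvolution (Loustau and Marteau 2015).

The second is that labels are expensive. Semi-supervised methods such as Laplacian SVM (Belkin et al. 2006) therefore draw on unlabeled data, whose value is a long-standing theoretical question (Castelli and Cover 1996; Ben-David et al. 2008). Pei et al. (2021) addressed both difficulties with asy-LapSVM, a Laplacian SVM with the asymmetric squared loss. They tested it by adding Gaussian noise to labeled and unlabeled points alike. Their setting raises a question that experiments cannot settle: can unlabeled data that are themselves noisy compensate for the noise in the labeled data, and at what exchange rate?

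In this paper we answer the question for linearly separable data. Let $\varepsilon^*(l,n)$ be the minimax error on clean data of a learner that sees $n$ noisy points, $l$ of them labeled. Put $\lambda=\log l$, $\mu=\log n$ and

$$
Q=\frac{\mu}{\log(1+\sigma\sqrt\mu)},\qquad P=\frac{\lambda}{\log(1+\sigma Q/\sqrt\lambda)},\qquad \Phi=\min\Big\{\lambda,\ \gamma Q+\sqrt{\gamma PQ}\Big\}. \tag{1}
$$

Roughly, $Q$ is the degree of the polynomials whose means can be recovered from all the points, and $P$ is the degree that the labels can support. Together they resolve distances of order $1/(PQ)$ at the class boundary. Our results are as follows:

- In every dimension $d\ge2$, and for $l\ge(d(1+\sigma)/\gamma)^{32}$, we prove $c\,e^{-C\Phi}\le\varepsilon^*(l,n)\le C e^{-c\Phi}$ with absolute constants (Theorems 1 and 2). The lower bound applies to every learner, including asy-LapSVM.
- The upper bound is attained by a linear classifier trained in one pass over the data with an asymmetric polynomial loss.
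- For fixed $\sigma$ and $d$, in the range specified in Theorem 3, we obtain the exact asymptotic law
$$
\log\frac1{\varepsilon^*(l,n)}\sim\sqrt{\frac{8\gamma\lambda\mu}{\log\mu\,\log(\mu^2/\lambda)}}.
$$

The closest earlier results concern the two ends of this trade-off in related models. Without unlabeled data, Dagan and Feldman (2020) showed by moment matching that non-interactive locally private learning in high dimension needs $\exp(\Omega(\gamma^{-a}))$ examples for every $a<2/5$. With *clean* unlabeled data, polynomially many labels suffice under local privacy (Daniely and Feldman 2019) and under feature erasures (Learning with erasures 2026). These positive results use losses in which the label enters linearly, a principle formulated by Patrini et al. (2016). Kim and Kim (2026) give upper bounds for semi-supervised regression with noisy covariates. We know of no earlier matching bounds for large-margin learning with noisy unlabeled data, or for the range between the two ends.

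Several of our tools are known. Polynomial gradient estimates were used in private learning by Wang et al. (2019), and Chebyshev polynomials in margin problems by Klivans and Servedio (2008). Lower bounds by moment matching are standard for Gaussian mixtures (Cai and Low 2011; Wu and Yang 2020). The new step is to give the even and odd parts of the loss separate degrees. This leads to an extremal problem for Müntz polynomials that governs both the upper and the lower bound.

Section 2 gives the background. Section 3 constructs the loss and proves the error bound for the resulting method. Section 4 proves optimality and discusses the trade-off, and Section 5 concludes.

## 2 Background

This section describes the model and prepares two tools. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. The even and odd parts of a polynomial $F$ are $F_e$ and $F_o$.

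### 2.1 Semi-supervised learning with feature noise

Let $d\ge2$, $0<\gamma\le1/40$, $\sigma>0$ and $3\le l\le n$ be known to the learner. A distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$ is *admissible* if there is a vector $w^*$ with $\|w^*\|\le1$ such that, almost surely,

$$
\|x\|\le1,\qquad y\,w^{*T}x\ge\gamma .
$$

Let $(x_i,y_i)$, $i\le n$, be independent samples. The learner observes $\tilde x_i=x_i+\sigma g_i$ for $i\le n$, where the $g_i$ are independent standard Gaussian vectors, and observes $y_i$ for $i\le l$. It returns a function $f$. As usual in errors-in-variables problems, we evaluate $f$ on the uncorrupted features:

$$
\operatorname{err}(f)=\Pr\{yf(x)\le0\},\qquad \varepsilon^*(l,n)=\inf\ \sup\ \mathbb E\operatorname{err}(f).
$$

The infimum is over all randomized learners, with no restriction on $f$. The supremum is over admissible distributions.

Write $D(\nu)=\nu/\log(1+\sigma\sqrt\nu)$. This function is increasing, and $Q=D(\mu)$. Put $s=\sigma\sqrt\mu$ and $A=\sigma Q/\sqrt\lambda$. Since $\log(1+s)\le\min\{s,\sqrt s\}$, we have $A\ge s/\log(1+s)\ge\max\{1,\sqrt s\}$, and hence $\log(1+s)\le2\log(1+A)$. Together with $D(\lambda)\ge\sqrt\lambda/\sigma$, this gives

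$$
A\ge1,\qquad P\le2\lambda,\qquad P/2\le D(\lambda)\le Q\le A\,D(\lambda). \tag{2}
$$

### 2.2 Removing Gaussian noise from a polynomial

Following Stefanski (1989), we add imaginary noise. Set $z=\tilde x+\mathrm i\sigma g'$, where $g'$ is a fresh standard Gaussian vector. The coordinates of $z-x$ are independent and invariant under rotations of $\mathbb C$, so every nonconstant monomial in them has mean zero. Therefore

$$
\mathbb E[G(z)\mid x,y]=G(x)\quad\text{for every polynomial }G. \tag{3}
$$

Also $w^Tz=w^Tx+\sigma\|w\|\zeta$, where $|\zeta|^2$ is chi-squared with two degrees of freedom.

**Lemma 1** *Let $F$ have degree $k\le D(\nu)/16$, and let $|F|\le H$ on $[-2,2]$. If $\|x\|,\|w\|\le1$, then*
$$
\mathbb E\,|F(w^Tz)|^2\|z\|^2\le CH^2(1+\sigma^2d)\,e^{\nu/2}.
$$

*Proof* Let $|t|\le1$ and $\xi\in\mathbb C$. Let $a,b$ be the semi-axes of the ellipse through $t+\xi$ with foci $\pm2$. For $u\ge1$ we have $|u+\xi|\le u+\operatorname{Re}\xi+|\xi|^2/2$. It follows that $a\le2+\min\{|\xi|,|\xi|^2/2\}$ and $b^2=a^2-4\le3|\xi|^2$. Bernstein's bound on the growth of a polynomial gives
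$$
|F(t+\xi)|\le H\big((a+b)/2\big)^k\le H(1+|\xi|)^{2k}.
$$
By Bernoulli's inequality, $1+\sigma|\zeta|\le(1+\sigma\sqrt\nu)^{1+|\zeta|/\sqrt\nu}$. Thus
$$
\mathbb E|F(w^Tz)|^4\le H^4\,\mathbb E e^{\nu/2+\sqrt\nu|\zeta|/2}\le H^4e^{\nu}\,\mathbb Ee^{|\zeta|^2/4}=2H^4e^\nu .
$$
Now use the Cauchy–Schwarz inequality and $\mathbb E\|z\|^4\le C(1+\sigma^2d)^2$. □

### 2.3 Müntz polynomials

For a finite set $\Lambda$ of positive integers, let $M(\Lambda)$ be the real span of $1$ and the powers $t^j$, $j\in\Lambda$. Let $\|f\|$ be the maximum of $|f|$ on $[0,1]$, and let $c_k(f)$ be the coefficient of $t^k$. For $k\in\Lambda$ put
$$
\beta_k=\prod_{j\in\Lambda\setminus\{k\}}\frac{j+k}{|j-k|}.
$$
The first inequality below is classical and uses a contour integral in the manner of Newman (1976); see Borwein and Erdélyi (1995). In the second, it matters that the constant does not depend on $\Lambda$.

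**Lemma 2** *For $k\in\Lambda$,*
$$
\beta_k\le\max\{|c_k(f)|:f\in M(\Lambda),\ \|f\|\le1\}\le Ck^2\beta_k.
$$

*Proof* Let $B(z)=\prod_{j\in\Lambda\setminus\{k\}}(j-z)/(j+z)$. Then $|B|=1$ on the imaginary axis and $|B(k)|=1/\beta_k$. The function
$$
f(t)=\frac k\pi\int_{-\infty}^\infty\frac{t^{\mathrm iv}\,dv}{(k^2+v^2)B(\mathrm iv)},\qquad 0<t\le1,
$$
is bounded by $1$. Closing the contour in the right half-plane of $z=\mathrm iv$ shows that $f\in M(\Lambda)$ and $c_k(f)=1/B(k)$. This proves the first inequality.

The rational function $G(z)=zB(z)/(1+z)^3$ is the Laplace transform of an integrable function $\chi$ on $[0,\infty)$. Put $u_0=\sum_{j\ne k}2/j$. The phase of $e^{\mathrm iu_0v}B(\mathrm iv)$ has derivative
$$
0\le\sum_{j\ne k}\frac{2v^2}{j(j^2+v^2)}\le |v|\sum_{j\ge1}j^{-2}\le2|v|.
$$
So $e^{\mathrm iu_0v}G(\mathrm iv)$ and its derivative have $L^2$ norms at most $C$. Plancherel's theorem gives $\int(1+(u-u_0)^2)|\chi(u)|^2du\le C$, and hence $\int|\chi|\le C$. Since $G$ vanishes at $0$ and on $\Lambda\setminus\{k\}$, every $f\in M(\Lambda)$ satisfies
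$$
\int_0^\infty f(e^{-u})\chi(u)\,du=c_k(f)\,\frac{kB(k)}{(1+k)^3}.
$$
This proves the second inequality. □

For integers $1\le p\le q$ we use the two sets
$$
\Lambda_e=\{1,\dots,p\}\cup\{j\le q:\ j\text{ even}\},\qquad \Lambda_o=\{1,\dots,p\}\cup\{j\le q:\ j\text{ odd}\}.
$$

**Lemma 3** *For either set,*
$$
\beta_k\le\Big(\frac{C(p+k)q}{k^2}\Big)^k\quad(k\in\Lambda),\qquad \beta_k=e^{O(k^2/p)}\,\frac{(pq)^k}{2\,k!^2}\quad(k\le p/2). \tag{4}
$$
*Moreover, for every $k\ge1$, the distance from $t^k$ to $M(\Lambda)$ is at most $\min\{1,4k/q\}^k$.*

*Proof* Let $k<a\le b$ be integers, and let $j$ run over one parity class. The product below telescopes to $k$ numerators in $[b-k,b+k]$ and $k$ denominators in $[a-k,a+k]$. Hence
$$
\Big(\frac{b-k}{a+k}\Big)^k\le\prod_{a<j\le b}\frac{j+k}{j-k}\le\Big(\frac{b+k}{a-k}\Big)^k. \tag{5}
$$
The product of $(j+k)/|j-k|$ over all $j\le a$, $j\ne k$, equals $(a+k)!/(2\,k!^2(a-k)!)$. Taking $a=p$ and $b=q$ gives the second formula in (4).

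For $a=2k$ the last product is at most $27^k$. By (5), the factors of $\beta_k$ with $j>2k$ contribute at most $((p+k)(q+k)/k^2)^k$. This gives the first formula.

The distance bound is trivial if $k\in\Lambda$ or $q\le4k$. Otherwise apply Lemma 2 to $\Lambda\cup\{k\}$. By (5), the distance is at most $1/\beta_k\le(3k/(q-k))^k\le(4k/q)^k$. □

Let $f$ belong to either space, with $\|f\|\le1$. Lemmas 2 and 3 give $|c_k(f)|\le (Cpq)^k/k!^2+(Cq)^k/k!$ for $k\ge1$. Since $\sum_k u^{2k}/k!^2\le e^{2u}$, we obtain, for $v\ge0$,

$$
\sum_{k\ge0}|c_k(f)|v^k\le e^{C\sqrt{pqv}+Cqv},\qquad \sum_{k\le p}|c_k(f)|\le\Big(\frac qp\Big)^p\sum_{k\le p}\frac{(Cp^2)^k}{k!^2}\le\Big(\frac{Cq}p\Big)^p. \tag{6}
$$

## 3 Semi-supervised learning with asymmetric polynomial loss

In this section we construct the loss, derive an iterative method and bound its error. We then summarize the method.

Let $-\Psi(t)$ be the derivative of a loss in the margin variable $t=yw^Tx$. The negative gradient of the loss splits as

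$$
\Psi(yw^Tx)\,yx=y\,\Psi_e(w^Tx)\,x+\Psi_o(w^Tx)\,x. \tag{7}
$$

Only the first term needs a label, so $\Psi_o$ may have a much higher degree than $\Psi_e$.

### 3.1 The extremal polynomial

We start from the Chebyshev polynomial of $M(\Lambda_e)$. It is bounded to the right of the origin and grows rapidly to the left.

**Lemma 4** *For $2\le p\le q$ there is $T\in M(\Lambda_e)$ with $T(0)=\|T\|=1$ and*
$$
T(-v)-1\ge\sum_{k\le p,\ k\text{ odd}}\beta_kv^k,\qquad0\le v\le1. \tag{8}
$$

*Proof* Let $N=|\Lambda_e|$. By Descartes' rule of signs, $1$ and any set of positive powers form a Chebyshev system on $[0,1]$. Let $T$ be the error of the best approximation of the highest power by the other $N$ basis functions, scaled so that $\|T\|=1$. It takes the values $\pm1$ alternately at points $t_0<\dots<t_N$. As $T'$ has at most $N-1$ positive zeros, $t_0=0$ and $t_N=1$. Choose the sign so that $T(0)=1$, and write $c_k=c_k(T)$.

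If $f\in M(\Lambda_e)$ and $\|f\|<1$, then each of $T\pm f$ has $N$ positive zeros and a positive constant term. Its coefficients therefore alternate in sign. It follows that $c_k$ has sign $(-1)^k$ for $k\le p$ and that $|c_k|\ge|c_k(f)|$. By Lemma 2, $|c_k|\ge\beta_k$. Since
$$
T(-v)=T(v)+2\sum_{k\text{ odd}}|c_k|v^k,
$$
it remains to show that $1-T(v)\le|c_1|v$ on $[0,1]$.

The polynomial $T''$ has $N-1$ terms and hence at most $N-2$ positive zeros. By Rolle's theorem they all lie to the right of $t_1$. As $T''(0)>0$, the polynomial $T$ is convex on $[0,t_1]$, which proves the inequality there. For $v\ge t_1$ we have $|c_1|v\ge1-T(t_1)=2\ge1-T(v)$. □

### 3.2 Construction of the loss

The polynomial $T$ is too large far from the origin when $\sigma$ is small, so we compose it with a saturating map. For odd $r$, define the polynomials
$$
I(v)=\int_0^v\frac{\sin^2(r\arcsin t)}{t^2}\,dt,\qquad\tau(u)=\frac{I(u/3)}{I(1)}.
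$$
On $(0,1]$ the integrand is at most $\min\{r^2,t^{-2}\}$. On $(0,1/r]$ it is at least $4r^2/\pi^2$. Thus $\tau$ is odd and increasing, has degree $2r-1$, maps $[-3,3]$ onto $[-1,1]$, and satisfies

$$
\tau(u)\ge c\min\{1,ru\},\qquad1-\tau(u)\le\frac8{ru},\qquad0<u\le3. \tag{9}
$$

**Lemma 5** *If $\Phi$ exceeds a sufficiently large absolute constant, there is a polynomial $\Psi$ of degree $O(\lambda/\gamma)$ such that*

1. *$\deg\Psi_e\le D(\lambda)/16$ and $\deg\Psi_o\le Q/16$;*
2. *$0\le\Psi\le H:=2(\lambda/\gamma)^2l^{1/16}$ on $[-2,2]$;*
3. *$(\gamma-t)\Psi(t)\ge\mathbf 1\{t\le0\}-Ce^{-c\Phi}$ on $[-1,1]$.*

*Proof* The assumption on $\Phi$ ensures that the integers $j$, $p$ and $k$ chosen below are large.

*Case 1: $\gamma Q\ge P$.* Here $\Phi\le2\min\{\lambda,\gamma Q\}$. Let $r$ be the least odd integer above $16e/\gamma$, and let $j=\lfloor\min\{\lambda,Q/(96r)\}\rfloor$, so that $j\ge c\Phi$. With $a=(1-\tau(t))/2$, put
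$$
\psi(t)=\sum_{i>j}\binom{2j+1}ia^i(1-a)^{2j+1-i},\qquad\Psi=\frac2\gamma\,\psi .
$$
The degree is at most $6jr$, which is at most $Q/16$ and is $O(\lambda/\gamma)$. Since $\psi(t)+\psi(-t)=1$, the even part is constant. On $[-2,2]$ we have $0\le\psi\le1$, and $\psi\ge1/2$ when $t\le0$. For $\gamma\le t\le1$, (9) gives $\psi(t)\le(4a)^j\le(\gamma/(et))^j$, so $t\Psi(t)\le2e^{-j}$. The three properties follow.

*Case 2: $\gamma Q<P$.* Here $\Phi\le2\sqrt{\gamma PQ}\le2P$, and $Q\le2\lambda/\gamma$ by (2). Let $p=\lfloor c_0P\rfloor$ for a small absolute constant $c_0\le1/64$. By (2), $D(\lambda)/(32p)\ge1$. Let $r$ be the largest odd integer not exceeding this number, and let $q=\lfloor Q/(32r)\rfloor$. Then
$$
p\le q\le3Ap,\qquad qr\ge Q/64,\qquad r\gamma\le C.
$$
Take $T$ from Lemma 4. By (6), on $[-1,1]$ we have $|T|\le1+2(Cq/p)^p\le(CA)^p$. Since $p\log(1+A)\le c_0\lambda$ and $A\ge1$, we can fix $c_0$ so that this is at most $l^{1/16}$. Define
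$$
\psi(u)=\frac{1-T(\tau(u))}u .
$$
This is a polynomial, and it is nonnegative on $[-3,3]$ by Lemma 4. Its degree is at most $2rq\le Q/16$. Its even part is $-T_o(\tau(u))/u$, whose degree is at most $2rp\le D(\lambda)/16$. Markov's inequality for the derivative of $T\circ\tau$ gives $\psi\le(Q/16)^2l^{1/16}\le H/4$ on $[-3,3]$.

Let $v=\tau(\gamma)$. By (9), $v\ge cr\gamma$, so $pqv\ge c\gamma PQ$. By (4),
$$
\beta_kv^k\ge\tfrac12\big(c\gamma PQ/k^2\big)^k\qquad(k\le p/2).
$$
Let $k$ be the largest odd integer below a sufficiently small constant multiple of $\sqrt{\gamma PQ}$. Then $c\Phi\le k\le p/2$ and $\beta_kv^k\ge e^k/2$. Put
$$
\Psi(t)=2e^{-k}\big(\psi(t-\gamma)+\psi(t+\gamma)\big).
$$
A symmetric shift maps even polynomials to even ones and odd polynomials to odd ones, so properties 1 and 2 hold. Since $\psi\ge0$,
$$
(\gamma-t)\big(\psi(t-\gamma)+\psi(t+\gamma)\big)\ge\big[T(\tau(t-\gamma))-1\big]+\big[T(\tau(t+\gamma))-1\big].
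$$
Each bracket is at least $-2$. For $t\le0$, the first is at least $e^k/2$ by (8). This proves property 3 with the error term $8e^{-k}$. □

### 3.3 The iterative method

Form $l$ disjoint blocks $S_1,\dots,S_l$ of $b=\lfloor n/l\rfloor$ sample indices each, with $i\in S_i$. Let $z_j$ be the complex version of $\tilde x_j$ from Sect. 2.2. Guided by (7), we start from $w_1=0$ and set

$$
G_i=\operatorname{Re}\Big[y_i\Psi_e(w_i^Tz_i)z_i+\frac1b\sum_{j\in S_i}\Psi_o(w_i^Tz_j)z_j\Big],\qquad w_{i+1}=\Pi(w_i+\alpha G_i). \tag{10}
$$

Here $\Pi$ is the projection onto the unit ball. The step size is $\alpha=(lV)^{-1/2}$, where $V=CH^2(1+\sigma^2d)\sqrt l$ with $C$ sufficiently large. The output is $f(x)=w_i^Tx$ for a uniformly random $i\le l$.

**Theorem 1** *If $l\ge(d(1+\sigma)/\gamma)^{32}$, then $\varepsilon^*(l,n)\le Ce^{-c\Phi}$. Whenever Lemma 5 applies, the iteration (10) attains this bound for every admissible distribution.*

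*Proof* If Lemma 5 does not apply, then $\Phi$ is bounded and the claim is trivial. Otherwise, note that $w_i$ is independent of the block $S_i$. Let $(x,y)$ be a fresh example and put $t=yw_i^Tx$. By (3), (7) and Lemma 5,
$$
\begin{aligned}
\mathbb E\big[(w^*-w_i)^TG_i\mid w_i\big]&=\mathbb E\big[\Psi(t)(yw^{*T}x-t)\mid w_i\big]\\
&\ge\mathbb E\big[\Psi(t)(\gamma-t)\mid w_i\big]\ge\operatorname{err}(w_i)-Ce^{-c\Phi}.
\end{aligned}
$$
Apply Lemma 1 to $\Psi_e$ with $\nu=\lambda$, and to $\Psi_o$ with $\nu=\mu$. Given $w_i$, the summands of the block average are independent, and their mean has norm at most $H$. Hence
$$
\mathbb E\|G_i\|^2\le CH^2(1+\sigma^2d)\big(\sqrt l+1+\sqrt n/b\big)\le V,
$$
because $\sqrt n/b\le2\sqrt l$.

As in online gradient descent (Zinkevich 2003), we sum the inequalities
$$
\|w_{i+1}-w^*\|^2\le\|w_i-w^*\|^2-2\alpha(w^*-w_i)^TG_i+\alpha^2\|G_i\|^2
$$
and obtain $\mathbb E\operatorname{err}(f)\le Ce^{-c\Phi}+\sqrt{V/l}$. Finally,
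$$
\sqrt{V/l}\le C\lambda^2\big(d(1+\sigma)/\gamma\big)^2l^{-3/16}\le Cl^{-1/16}\le Ce^{-\Phi/16}.\qquad\square
$$

The complete method is as follows.

**Input.** The noisy points $\tilde x_1,\dots,\tilde x_n$, the labels $y_1,\dots,y_l$, and the parameters $\gamma$ and $\sigma$.

**Step 1.** Compute $P$ and $Q$ from (1), and construct $\Psi$ as in Lemma 5.

**Step 2.** Add imaginary noise to each point and form the blocks.

**Step 3.** Run (10) for $i=1,\dots,l$.

**Step 4.** Return the linear classifier given by a random iterate.

Step 1 does not look at the data. The other steps take $O(n(d+\lambda/\gamma))$ arithmetic operations.

## 4 Optimality analysis

In this section we show that no learner improves on Theorem 1 by more than a constant factor in the exponent. We then find the exact constant for a fixed noise level and discuss the resulting trade-off.

### 4.1 A pair of hard distributions

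We need two admissible distributions that label one point differently, have matching class moments up to order $p$, and have matching marginal moments up to order $q$. They come from the following measure.

**Lemma 6** *Let $1\le p\le q$ and $0<\delta\le1/5$. There is a signed measure $\rho$ on $\{0\}\cup[\delta,1]$, of total variation $1$, that annihilates $M(\Lambda_o)$ and satisfies*
$$
\varepsilon:=\rho(\{0\})\ge\tfrac12e^{-C(\sqrt{\delta pq}+\delta q)}. \tag{11}
$$
*If $\delta pq\to\infty$ and $\delta q/p\to0$, it can be chosen with $\varepsilon\ge e^{-(2+o(1))\sqrt{\delta pq}}$.*

*Proof* We use the two-constants theorem. Suppose that $u$ is subharmonic near the closed upper half-disc of radius $K$, with $u\le m_1$ on the diameter and $u\le m_2$ on the arc. Then $u(\zeta)\le(1-\omega)m_1+\omega m_2$, where the harmonic measure $\omega$ of the arc is at most $\frac4\pi\arctan(|\zeta|/K)$. The same holds for a quarter-disc, with its two radii in place of the diameter and $\omega\le\frac4\pi|\zeta|^2/K^2$.

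Let $f\in M(\Lambda_o)$ have $\|f\|=1$ and $\max_{[\delta,1]}|f|=e^{-m}$ with $m>0$. Put $u(\zeta)=\log|f(\delta+\delta\zeta^2)|$. Then $u(\zeta_0)=0$ at some point $\zeta_0$ of the segment $[0,\mathrm i]$. Also $u\le-m$ on $[-K,K]$ whenever $\delta(1+K^2)\le1$. Take $K=2$, so that $\omega\le3/5$ at $\zeta_0$. Bounding $u$ on the arc by (6), we get
$$
m\le C\big(\sqrt{\delta pq}+\delta q\big). \tag{12}
$$

For the asymptotic statement, note that $\delta\to0$, and fix $0<\eta<1/2$ and $K\ge2$. By Lemma 2 and (4), the terms of $f(z)$ with $k\le\eta p$ have total modulus at most $C_\eta\exp(2e^{C\eta}\sqrt{pq|z|})$. Each other term is at most $(C_\eta q|z|/p)^k$, so these terms sum to $o(1)$ when $|z|=O(\delta)$. With $a=2e^{C\eta}\sqrt{\delta pq}$, we therefore have eventually, uniformly in $f$,
$$
u(\zeta)\le a|\zeta|+2a\qquad(|\zeta|\le K^2).
$$
Apply the two-constants theorem to $u-a\operatorname{Im}\zeta-2a$ in the two upper quarter-discs of radius $K^2$. This function is at most $0$ on the radii and at most $aK^2$ on the arcs. Hence $u-a\operatorname{Im}\zeta\le4a$ on the upper half-disc of radius $K$.

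On the diameter of this half-disc, $u-a\operatorname{Im}\zeta\le-m$. A second application, at $\zeta_0$, gives $-a\le-(1-\omega)m+4a\omega$ with $\omega\le4/(\pi K)$. As $\eta$ and $K$ are arbitrary,
$$
m\le(2+o(1))\sqrt{\delta pq}. \tag{13}
$$

Let $\bar m$ be the bound in (12) or (13). We have shown that $|f(0)|\le e^{\bar m}\max_{[\delta,1]}|f|$ on $M(\Lambda_o)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho'$ on $[\delta,1]$, of total variation at most $e^{\bar m}$, with $f(0)=\int f\,d\rho'$ on this space. Subtract $\rho'$ from the unit mass at $0$ and normalize. □

Choose $R>0$ and $h>\gamma$ with $R^2+h^2\le1$, and suppose that
$$
\delta R\sqrt{1-\gamma^2/h^2}\ge2\gamma. \tag{14}
$$
Write $\rho=\rho^+-\rho^-$ for the Jordan decomposition. Define a distribution $\mathcal D$ on points $x=(Rt,h,0,\dots,0)$ as follows. On the event $y=1$, the variable $t$ has measure $\rho^+$. On the event $y=-1$, the variable $-t$ has measure $\rho^-$. Let $\mathcal D'$ be the image of $\mathcal D$ under $(t,y)\mapsto(-t,-y)$.

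By (14), both distributions are admissible, with $w^*=(\sqrt{1-\gamma^2/h^2},\pm\gamma/h,0,\dots,0)$. They put mass $\varepsilon$ on the point $x_0=(0,h,0,\dots,0)$ and give it opposite labels. If $\mathrm{TV}$ is the total variation distance between the two laws of the observed sample, the two expected errors of any learner sum to at least $\varepsilon(1-\mathrm{TV})$.

**Lemma 7** *Put $\theta=16e^2R^2/(\sigma^2q)$. If $\theta\le1/2$ and*
$$
l\,(\theta p/q)^p+n\,\theta^q\le\varepsilon/8, \tag{15}
$$
*then $\varepsilon^*(l,n)\ge\varepsilon/4$.*

*Proof* Only the first coordinate and the label carry information. Let $\varphi$ be the $N(0,\sigma^2)$ density, and put $a_k=(\int t^kd\rho)^2(R/\sigma)^{2k}/k!$. Every compactly supported signed measure $\nu$ satisfies
$$
\int\frac{(\nu*\varphi)^2}\varphi=\iint e^{uv/\sigma^2}d\nu(u)\,d\nu(v)=\sum_{k\ge0}\frac{(\int u^kd\nu)^2}{\sigma^{2k}k!}.
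$$
The squared Hellinger distance $\int(\sqrt{f_1}-\sqrt{f_2})^2$ is at most $\int(f_1-f_2)^2/(f_1+f_2)$.

For each label, the two noisy densities sum to at least $\varepsilon\varphi$. Their difference is the rescaled measure $\rho$ convolved with $\varphi$, up to sign and reflection. One labeled example therefore has squared Hellinger distance at most $(2/\varepsilon)\sum_ka_k$.

For an unlabeled example, the densities sum to at least $2\varepsilon\varphi$. Their difference comes from $\rho$ minus its reflection, whose even moments vanish. The bound is then $(2/\varepsilon)\sum_{k\text{ odd}}a_k$.

Now $a_k=0$ for $k\le p$ and for odd $k\le q$. For $k>p$, the distance bound in Lemma 3 and $k!\ge(k/e)^k$ give
$$
a_k\le\Big(\frac\theta e\Big)^k\Big(\frac{\min\{k,q\}}q\Big)^k\le\Big(\frac\theta e\Big)^k\Big(\frac kq\Big)^p\le\theta^k\Big(\frac pq\Big)^p.
$$
Thus $\sum_ka_k\le(\theta p/q)^p$ and $\sum_{k\text{ odd}}a_k\le\theta^q$. Squared Hellinger distance is subadditive over independent observations, so by (15) it is at most $1/4$ for the whole sample. Hence $\mathrm{TV}\le1/2$. □

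### 4.2 The lower bound

**Theorem 2** *For all $3\le l\le n$, we have $\varepsilon^*(l,n)\ge c\,e^{-C\Phi}$.*

*Proof* Take $h=1/2$. First put mass $1/(2l)$ on $x_0$, with either label, and the remaining mass on $(1/2,1/2,0,\dots,0)$, with label $1$. These two distributions are admissible and have the same marginal. With probability at least $1/2$, no labeled example comes from $x_0$. Hence
$$
\varepsilon^*(l,n)\ge1/(8l). \tag{16}
$$
If $s<40\gamma$, then $\gamma Q\ge\gamma\mu/s\ge\lambda/40$, and (16) proves the theorem.

Otherwise let $S=\min\{1,s\}$ and
$$
R=S/2,\qquad\delta=8\gamma/S\le1/5,\qquad p=\lceil100P\rceil,\qquad q=\lceil200SQ\rceil.
$$
Condition (14) holds. If $s<1$, then $SQ\ge\mu$. So (2) gives $P\le2SQ$ in every case, and $p\le q$. Since $\sigma^2Q\ge s$,
$$
\theta\le\frac{e^2S}{50s}\le\frac1{e(1+s)},\qquad q\log\frac1\theta\ge200SQ\big(1+\log(1+s)\big)\ge200\mu .
$$
If $p\ge5\lambda$, then $(\theta p/q)^p\le e^{-p}\le l^{-5}$. If $p<5\lambda$, then
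$$
\frac{\theta p}q=\frac{4e^2S^2p}{\sigma^2q^2}\le\frac{5e^2}{10^4A^2}\le\frac1{1+A},
$$
so $(\theta p/q)^p\le(1+A)^{-100P}=l^{-100}$. In both cases the left side of (15) is at most $2l^{-4}\le1/(8l)$.

If $\varepsilon\ge1/l$, Lemma 7 applies. If not, we use (16). Either way $\varepsilon^*(l,n)\ge\varepsilon/8$. Finally, $\delta P\le2\delta SQ=16\gamma Q$ gives
$$
\delta q\le C(\gamma Q+1),\qquad\delta pq\le C(\gamma PQ+\gamma Q+1).
$$
By (11), $\varepsilon\ge c\,e^{-C(\gamma Q+\sqrt{\gamma PQ})}$. Together with (16), this proves the theorem. □

### 4.3 The exact constant

When $\sigma$ is fixed, the two degrees can be identified precisely. Put
$$
p_*=\frac\lambda{\log(\mu^2/\lambda)},\qquad q_*=\frac\mu{\log\mu}.
$$
The next theorem covers the range in which $\Phi\to\infty$ and the mixed term $\sqrt{\gamma PQ}$ dominates $\gamma Q$.

**Theorem 3** *Fix $\sigma>0$ and $d\ge2$. Let $\gamma$, $l$ and $n$ vary so that $\gamma p_*q_*\to\infty$ and $\gamma q_*/p_*\to0$. Then*
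$$
\log\frac1{\varepsilon^*(l,n)}=(1+o(1))\sqrt{8\gamma p_*q_*}\,.
$$

*Proof* In this proof the constants may depend on $\sigma$, $d$ and a fixed $\eta\in(0,1/10)$. Put $\Gamma=\sqrt{\gamma p_*q_*}$. The assumptions say that $\Gamma\to\infty$ and $\Gamma=o(p_*)$. Since $p_*\le\lambda/\log\mu\le q_*$, it follows that $\gamma\to0$ and that $\Gamma$, $\log\mu$ and $\log(1/\gamma)$ are all $o(\lambda)$. If $p$ and $q$ are within constant factors of $p_*$ and $q_*$, then
$$
\log q\sim\log\mu,\qquad\log(q^2/p)\sim\log(\mu^2/\lambda). \tag{17}
$$

*Lower bound on the error.* Take $h=\eta$, $R=\sqrt{1-\eta^2}$, $p=\lceil(1+\eta)p_*\rceil$ and $q=\lceil(1+\eta)q_*\rceil$. Choose $\delta\sim2\gamma/R$ with equality in (14). By (17), the left side of (15) is eventually at most $2l^{-\eta/2}$. Lemma 6 gives
$$
\log(1/\varepsilon)\le(1+o(1))(1+\eta)R^{-1/2}\sqrt8\,\Gamma=o(\lambda).
$$
So Lemma 7 applies. Now let $\eta\to0$.

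*Upper bound on the error.* Take $p=\lfloor(1-\eta)p_*\rfloor$, $q=\lfloor(1-\eta)q_*\rfloor$ and $\gamma'=(1-\eta)\gamma$. With $T$ from Lemma 4, define
$$
F(t)=2+T\Big(\frac{t-\gamma'}{1+\gamma}\Big)+T\Big(\frac{t+\gamma'}{1+\gamma}\Big).
$$
Then $F\ge0$ on $[-1,1]$ and $F\le4$ on $[\gamma',1]$. Let $v=2(1-\eta)\gamma'/(1+\gamma)$, and let $k$ be an odd integer within $1$ of $\sqrt{pqv}$, so that $k=o(p)$. By (8), (4) and Stirling's formula, for $-1\le t\le-(1-2\eta)\gamma'$,
$$
F(t)\ge L:=\beta_kv^k=\exp\big((1+o(1))(1-\eta)^2\sqrt8\,\Gamma\big). \tag{18}
$$

Let $\mathcal N$ be an $\eta\gamma$-net of the unit ball with at most $(3/(\eta\gamma))^d$ points. For $w\in\mathcal N$ we estimate
$$
J(w)=\mathbb EF(yw^Tx)=\mathbb EF_e(w^Tz)+\mathbb E\,yF_o(w^Tz),
$$
using all points for the first term and the labeled points for the second. By (6), (17) and $\mathbb E|\zeta|^{2j}=2^jj!$, we have eventually
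$$
\mathbb E|F_e(w^Tz)|^2\le(Cq)^q\le n^{1-\eta/2},\qquad\mathbb E|F_o(w^Tz)|^2\le(Cq^2/p)^p\le l^{1-\eta/2}.
$$
For each term, split the relevant sample into $\lceil8\log(2l|\mathcal N|)\rceil=O(\lambda)$ equal groups, and take the median of the real parts of the group means. By Chebyshev's inequality, each group mean is within $1/2$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-1/l$ the resulting estimates satisfy $|\hat J(w)-J(w)|\le1$ for all $w\in\mathcal N$. Assume this event.

Let $W=\{w\in\mathcal N:\hat J(w)\le5\}$. This set contains the net point nearest to $w^*$, which has margin at least $\gamma'$. By (18), every $w\in W$ satisfies
$$
\Pr\{yw^Tx\le-(1-2\eta)\gamma'\}\le6/L. \tag{19}
$$
The learner returns $f(x)=\max_{w\in W}w^Tx+\min_{w\in W}w^Tx$, or $f=0$ if $W$ is empty.

Let $U$ be the convex hull of $W-W$. A volume argument in the span of $U$ gives a set $W_0\subset W$ of at most $(1+2/\eta)^d$ points with $W\subset W_0+\eta U$. For a test point $(x,y)$, let $a$ and $b$ be the minimum and maximum of $yw^Tx$ over $W$. Then $b\ge\gamma'$ and $yf(x)=a+b$.

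If $f$ errs, then $a\le-b\le-\gamma'$. So some $w\in W_0$ satisfies
$$
yw^Tx\le a+\eta(b-a)\le(1-2\eta)a\le-(1-2\eta)\gamma'.
$$
By (19), $\mathbb E\operatorname{err}(f)\le6(1+2/\eta)^d/L+1/l$. Now use (18) and $\Gamma=o(\lambda)$, and let $\eta\to0$. □

### 4.4 Effect of the unlabeled data

Fix $d$ and a sufficiently small target error. Let $\gamma\to0$, and assume $l\ge l_0:=\lceil(d(1+\sigma)/\gamma)^{32}\rceil$. By Theorems 1 and 2, the target is reached when $\Phi$ exceeds one positive constant and is missed when $\Phi$ is below another. We evaluate this condition at two noise levels. The symbol $\asymp$ hides factors that depend only on the fixed quantities.

(1) If $\sigma$ is fixed, then $Q\asymp\mu/\log\mu$ and $P\asymp\lambda/\log\mu$. The quantity $\Phi$ is of constant order only when $\log\mu\asymp\log(1/\gamma)$, and then $P$ is bounded below. The transition therefore lies on the hyperbola
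$$
\log l\cdot\log n\asymp\gamma^{-1}\log^2(1/\gamma).
$$

(2) If $\sigma^2\mu\le1$, then $Q\asymp\sqrt\mu/\sigma$ and $P\asymp\lambda/\log(1+\mu/\lambda)$. The noise and the margin enter only through $\kappa=\sigma/\gamma$:
$$
\Phi\asymp\min\Big\{\lambda,\ \frac{\sqrt\mu}\kappa+\Big(\frac{\lambda\sqrt\mu}{\kappa\log(1+\mu/\lambda)}\Big)^{1/2}\Big\}.
$$
When $\sigma=\gamma^b$ with $1/2<b<1$, this formula covers the whole transition.

Table 1 lists the resulting sample sizes.

**Table 1** Order of $\log n$ that is necessary and sufficient for a small constant error

| Number of labels | $\sigma$ fixed | $\sigma=\gamma^b$, $1/2<b<1$ |
|---|---|---|
| All points, $l=n$ | $\gamma^{-1/2}\log(1/\gamma)$ | $\kappa^{2/3}$ |
| $\log l=\kappa^a$ | $\gamma^{a-1}\log^2(1/\gamma)$ for $0<a<1/2$ | $\kappa^{2-2a}\log^2\kappa$ for $0<a<2/3$ |
| Polynomial, $l=l_0$ | $\gamma^{-1}\log(1/\gamma)$ | $\kappa^2$ |

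The first and last rows show that noisy unlabeled data give an exponential saving in labels, with no assumption on the distribution beyond the margin. The saving is expensive. If $n\le l^K$, then (1) gives $\Phi(l,n)\le K\,\Phi(l,l)$. An unlabeled sample that is only polynomially larger than the labeled one therefore changes the worst-case exponent by at most a constant factor.

## 5 Conclusion

We have determined the minimax error exponent of semi-supervised large-margin classification under Gaussian feature noise, as a joint function of the two sample sizes. The optimal method uses an asymmetric polynomial loss, with a low-degree odd part estimated from the labels and a high-degree even part estimated from all the points. The same extremal problem yields the matching lower bound and, for fixed noise level and dimension, the exact constant in the range of Theorem 3.

The results have limitations. They assume a known noise variance and exact linear separability. They measure the error on clean features, whereas the experiments of Pei et al. (2021) corrupt the test points as well. The exponent $32$ in the label threshold has not been optimized, and the learner of Theorem 3 takes time exponential in $d$. Kernel classifiers and the exact constant for vanishing noise remain open.

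## References

Belkin M, Niyogi P, Sindhwani V (2006) Manifold regularization: a geometric framework for learning from labeled and unlabeled examples. J Mach Learn Res 7:2399–2434

Ben-David S, Lu T, Pál D (2008) Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In: Proceedings of COLT

Borwein P, Erdélyi T (1995) Polynomials and polynomial inequalities. Springer, New York

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann Stat 39:1012–1041

Castelli V, Cover TM (1996) The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. IEEE Trans Inf Theory 42:2102–2117

Cesa-Bianchi N, Shalev-Shwartz S, Shamir O (2011) Online learning of noisy data. IEEE Trans Inf Theory 57:7907–7931

Dagan Y, Feldman V (2020) Interaction is necessary for distributed learning with privacy or communication constraints. In: Proceedings of STOC. arXiv:1911.04014

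Daniely A, Feldman V (2019) Locally private learning without interaction requires separation. In: Proceedings of NeurIPS. arXiv:1809.09165

Huang X, Shi L, Suykens JAK (2014a) Support vector machine classifier with pinball loss. IEEE Trans Pattern Anal Mach Intell 36:984–997

Huang X, Shi L, Suykens JAK (2014b) Asymmetric least squares support vector machine classifiers. Comput Stat Data Anal 70:395–405

Kim K, Kim J (2026) Semi-supervised learning with noisy proxy covariates: generalization bounds and distribution regression. arXiv:2606.00512

Klivans AR, Servedio RA (2008) Learning intersections of halfspaces with a margin. J Comput Syst Sci 74:35–48

Learning with erasures (2026) Preprint. arXiv:2612.39885

Loustau S, Marteau C (2015) Minimax fast rates for discriminant analysis with errors in variables. Bernoulli 21:176–208

Newman DJ (1976) Derivative bounds for Müntz polynomials. J Approx Theory 18:360–362

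Patrini G, Nielsen F, Nock R, Carioni M (2016) Loss factorization, weakly supervised learning and label noise robustness. In: Proceedings of ICML

Pei H, Lin Q, Yang L, Zhong P (2021) A novel semi-supervised support vector machine with asymmetric squared loss. Adv Data Anal Classif 15:159–191

Stefanski LA (1989) Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Commun Stat Theory Methods 18:4335–4358

Vapnik VN (1995) The nature of statistical learning theory. Springer, New York

Wang D, Smith A, Xu J (2019) Noninteractive locally private learning of linear models via polynomial approximations. In: Proceedings of ALT. arXiv:1812.06825

Wu Y, Yang P (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. Ann Stat 48:1981–2007

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of ICML
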